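# Pricing Out the LLM: Certifying Human Labels from Rational Workers Without Ground Truth or Model Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd workers can answer with a large language model (LLM) that the requester has never seen and whose labels look exactly like human ones. We show that the requester can still certify individual labels from risk-neutral workers, because the LLM is cheaper. Our mechanism charges a fee for keeping every answer open until a second round, and sometimes withdraws the question before that round. If cheap signals are free, then under every undominated strategy each accepted label is the worker's human signal, up to a renaming that may depend on her cheap signals and coins. Truth-telling is an equilibrium if workers are homogeneous, a full-rank condition holds, and stakes are large enough. We also determine the best possible contamination rate in this setting. Suppose cheap signals cost a fraction $\rho$ of human effort, workers optimize to within $\epsilon$, and the requester gives up a fraction $\pi$ of the questions. The optimal worst-case rate of machine-made labels is then exactly $\min\{1,\rho+\epsilon/\pi\}$, even for requesters who can query LLMs.

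## 1 Introduction

Requesters pay crowd workers because they want human judgments. Many workers now pass the questions to an LLM [13]. A multiple-choice label has no writing style to inspect, and a subjective question has no answer key, so the substitution is hard to notice.

Zhang, Pang, Zhu and Liu [18] approach this problem through peer prediction. They reward the agreement between workers that remains after conditioning on the requester's own LLM labels. Their guarantee against general strategies needs conditional independence assumptions that their experiments reject. Their guarantee against lazy strategies needs a weaker assumption, which the experiments mostly support when the requester uses the workers' model. In practice she knows neither that model nor its prompt. If the model imitates people well enough, no statistic of the labels can reveal it.

*Can a requester know that a label is human when she can neither check it nor run the model that might have produced it?*

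We show that she can, provided that workers respond to incentives. The method uses a difference that survives perfect imitation: **a cheap answer can be prepared early at little risk.** Suppose the question may be withdrawn. A worker who must think about it will pay something to postpone the work. A worker who only calls an LLM will not. We sell the right to postpone and accept labels only from its buyers. Two difficulties remain. A human must not escape the fee by fixing an answer blindly, and her own judgment must be separated from whatever her LLM told her. We solve both by having workers choose from a menu of forecasts that they write themselves.

Measure costs in units of a known lower bound on the cost of human effort. Let a worker's cheap signals be available from the start at total price at most $\rho$. We prove the following.

1. **Accepted labels are certified** (Theorem 4.1). For $\rho=0$, a strategy is strictly dominated if it gets anything accepted other than a renaming of the human signal. For $\rho>0$ the exceptions form an $O(\rho)$ fraction at a fixed fee. This needs no assumption on signal distributions or on the other workers.
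2. **Human labels are obtained** (Theorem 4.3). With homogeneous workers, a full-rank condition, small enough $\rho$ and large stakes, there is an equilibrium that returns almost all human signals on the surviving questions. For $\rho=0$ it returns all of them, and incentives are strict.
3. **One LLM sample can remove the other equilibria** (Theorem 4.4). Suppose the workers' cheap signals are samples from the requester's model, and that model satisfies a monotonicity or calibration condition. For small enough $\rho$ and large stakes, every optimal strategy is then nearly truthful, and exactly so for $\rho=0$.
4. **The contamination rate is optimal** (Theorems 4.5 and 4.6). No mechanism in the setting of item 2 can guarantee a rate of machine-made labels below $\min\{1,\rho+\epsilon/\pi\}$. A variant of ours approaches this value.

## 2 Related Work

Peer prediction rewards reports by comparing them with one another [9, 12]. Gao, Wright and Leyton-Brown [5] show that cheap signals defeat prior-free mechanisms that pay on a single profile of reports. Our lower bound extends their signal-substitution argument to interactive mechanisms and priced signals. Kong and Schoenebeck [7] handle cheap signals when information forms a hierarchy.

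The closest results are the conditioned correlated agreement mechanism [18] and the Speakeasy mechanism of Yu and Zhang [17]. Both require the requester to sample cheap signals. Speakeasy is truthful against general strategies when the sources are mutually independent. It is approximately informed truthful against lazy strategies under a contraction assumption. Yin, Su and Li [16] instead insert questions on which the assistant is expected to fail. These works make honest work pay well. Our guarantee concerns the labels that enter the dataset under every undominated strategy, for cheap signals unknown to the requester.

Several ingredients have precedents. Willingness to pay for a larger menu reveals anticipated information [8] and its cost [4]. Menus are used in sequential screening [3] and dynamic belief elicitation [2], and Shah, Zhou and Peres [11] pay workers more for shorter lists of candidate labels. Witkowski and Parkes [15] infer a signal from forecasts made before and after it is observed. We score forecasts by the quadratic rule [1]. Our decoding rests on the Cauchy–Schwarz inequality behind the square root agreement rule [6]. Asking for forecasts of peers goes back to Prelec [10].

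## 3 Model

There is one question, a label set $\Sigma=\{1,\dots,C\}$ with $C\ge2$, and $n\ge2$ agents. All signals take finitely many values.

**Signals.** The question has a hidden state $Y$. As in [18], the human signals $X_1,\dots,X_n\in\Sigma$ are i.i.d. given $Y$, and are independent of all other signals given $Y$. Agent $i$ can buy $X_i$ with effort of cost $c_i\in[1,\bar c]$.

She also has a vector $Z_i$ of cheap signals, such as the outputs of several models under several prompts. Its coordinates have nonnegative prices summing to at most $\rho<1$. The joint law of $(Y,Z_1,\dots,Z_n)$ is arbitrary, so cheap signals may be shared among agents and may be more accurate than humans. An *environment* specifies the laws and prices.

**Strategies.** An agent may buy signals privately, adaptively and at any time. She may use private coins and send any messages based on what she has seen. Her utility is her expected payment minus her expected spending. In an *$\epsilon$-equilibrium*, no agent can gain more than $\epsilon$ by deviating.

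**Principal information.** The principal (requester) sees messages but not purchases. She may have an LLM signal $Z$ of her own. Our mechanisms use it only in Theorem 4.4.

### 3.1 Objectives and Problem Statement

A mechanism is a finite protocol of messages between the principal and the agents. For each agent it outputs a payment and a label $\hat X_i\in\Sigma\cup\{\bot\}$. The label is *accepted* if $\hat X_i\ne\bot$.

**Definition 3.1.** An accepted label is *machine-made* if the agent never bought $X_i$. It is *faithful* if the map $X_i\mapsto\hat X_i$ is a permutation of $\Sigma$ when all other signals and all coins are held fixed. Otherwise it is *unfaithful*.

Faithfulness asks for more than effort. An agent who works, but reports "yes" whenever her LLM does, gives an unfaithful label whenever the LLM says "yes".

**Definition 3.2.** A strategy is *$\epsilon$-undominated* if no other strategy gains more than $\epsilon$ against every strategy profile of the other agents.

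Every $\epsilon$-best response to any belief about the others is $\epsilon$-undominated. **We want undominated strategies to produce few machine-made or unfaithful labels, and we want truthful labels to be accepted in equilibrium.**

## 4 Our Method

The *deferral mechanism* has a withdrawal probability $\pi\in(0,1)$, a fee $f>0$, a stake $w>0$ and a fine $\kappa\ge0$. Agents sit on a cycle, and the peer of agent $i$ is agent $i+1$. A *forecast* is a distribution on $\Sigma$, and $e_x$ denotes the $x$-th unit vector. Agents do not see one another's messages.

**Sell the right to defer.** In round 1, each agent submits a *menu*, which is a nonempty list of at most $C$ forecasts. A menu with exactly $C$ entries is *full* and costs $f$. Shorter menus are free.

The principal assigns the $C$ labels to the entries of a full menu, one each. She does so to maximize the product of the probabilities that the entries give to their own labels, breaking ties by a fixed rule. She then immediately withdraws the question with probability $\pi$, in which case no label is accepted.

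**Score and decode.** If the question survives, round 2 begins. Agent $i$ picks an entry $q_i$ from her menu. She also submits an unrestricted forecast $p_i$ and an answer $a_i\in\Sigma$. If her menu is full, $\hat X_i$ is the label of the picked entry. Otherwise $\hat X_i=\bot$. With *target* $T=a_{i+1}$, she is charged

$$\frac{1}{1-\pi}\Big(w\|q_i-e_T\|^2+w\|p_i-e_T\|^2+\kappa\,\mathbf 1[\hat X_i\notin\{a_i,\bot\}]\Big).$$

A flat wage can cover these charges without changing incentives. We write $\Pr^*$ for probability conditional on survival.

*Truth-telling* is the following strategy. The agent buys all her cheap signals in round 1. On seeing $Z_i=z$, she submits the full menu

$$p^z_x=\Pr(T=\cdot\mid Z_i=z,\ X_i=x),\qquad x\in\Sigma .$$

In round 2 she buys $X_i$ and sends $q_i=p_i=p^z_{X_i}$ and $a_i=X_i$. Thus **the LLM determines the menu, and the human signal determines the pick.**

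### 4.1 What an Accepted Label Guarantees

**Theorem 4.1.** *In every environment and for all parameter values, every $\epsilon$-undominated strategy of the deferral mechanism satisfies*

$$\Pr{}^*(\text{machine-made})\le\frac{\pi\rho\,\Pr^*(\text{accepted})+\epsilon}{f},\qquad \Pr{}^*(\text{unfaithful})\le\frac{\rho\,\Pr^*(\text{accepted})+\epsilon}{f}.$$

*In particular, if $\rho=\epsilon=0$, accepted labels are almost surely faithful.*

The proof is in Appendix B.1. An agent whose cheap signals tell her that some entry will go unused can delete it and keep the fee. This leaves her scores unchanged, so the bound holds for each agent whatever the rest of the crowd does.

### 4.2 Conditions for Truthful Labels

Theorem 4.1 is useful only if agents do buy full menus. Some condition is needed for this. If a free signal reveals $Y$, the agent can simulate $X_i$ with her own coins, and no mechanism can make her pay for it.

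**Assumption 4.2.** There is $\tau>0$ such that, for every $i$ and every possible value $z$ of $Z_i$, the matrix $K^z(x,y)=\Pr(X_i=x,X_{i+1}=y\mid Z_i=z)$ satisfies $K^z\succeq\tau I$.

This matrix is always symmetric and positive semidefinite, so the assumption only asks for full rank. It holds for some $\tau$ if $Y\in\Sigma$, the human confusion matrix is invertible, and no value of $Z_i$ rules out a value of $Y$. It places no limit on the correlation between different agents' cheap signals.

**Theorem 4.3.** *Suppose Assumption 4.2 holds, $f+\rho<\pi$, $\delta\in(0,1)$ and $w\ge 27\bar c/(\delta\tau^6)$.*

*(a) There is a $\kappa\delta$-equilibrium, exact when $\kappa=0$, in which every agent buys $X_i$ whenever the question survives and $\Pr^*(\hat X_i=X_i)\ge1-\delta$.*

*(b) If $\rho=0$, truth-telling is an exact equilibrium and $\Pr^*(\hat X_i=X_i)=1$. If also $\kappa>0$, every best response to a truthful peer almost surely sends the truthful messages, up to the order of the menu.*

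We prove this in Appendix B.2. The stake makes a short menu too costly for an agent who has not yet worked. The inequality $f+\rho<\pi$ makes working early too costly. Positive definiteness lets the principal label the entries correctly without learning $z$.

For example, take $\rho=0.001$, $\pi=0.1$ and $f=0.098$. Under any undominated strategy, fewer than $0.11\%$ of accepted labels are machine-made and fewer than $1.1\%$ are unfaithful.

As is usual without verification [14], there is also an equilibrium in which nobody works. Here it yields no accepted labels. Agents may also coordinate on a renaming. When $\rho=0$ and $\kappa>0$, one agent known to be truthful removes both possibilities, by applying (b) around the cycle. In the setting of [18], the principal's LLM sample can play the same role.

**Theorem 4.4.** *Let $P$ be the LLM's answer distribution on the question, a finitely supported random vector with positive entries. Suppose that, given $P$, the principal's sample $Z$ and the coordinates of $Z_i$ are i.i.d. from $P$ and independent of $X_i$. Suppose also that one of the following holds:*

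- *$C=2$, $P$ is not constant, and $\Pr(X_i=1\mid P)$ is strictly increasing in $P_1$.*
- *$\Pr(X_i=x\mid P)=P_x$ for all $x$, and the support of $P$ spans $\mathbb R^C$.*

*Run the deferral mechanism with target $T=Z$, $\kappa=0$ and $f+\rho<\pi$. Fix $\delta\in(0,1)$ and let $w$ be large enough, depending on $\delta$ and the environment. Then agent $i$ has an optimal strategy, and every optimal strategy satisfies $\Pr^*(\hat X_i=X_i)\ge1-\delta$. This probability is $1$ if $\rho=0$.*

The agent's payoff here does not depend on any peer, and she may hold any finite number of samples. The proof (Appendix B.2) uses the correlation between $X_i$ and $Z$ that remains after conditioning on $Z_i$. Residual correlation of this kind is what violates the assumptions of [18].

### 4.3 The Optimal Contamination Rate

The next theorem applies to every mechanism, including those that use an LLM signal $Z$.

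**Theorem 4.5.** *Fix a mechanism and an environment $\mathcal E_0$ in which agents have no cheap signals and all $c_i=1$. Suppose there is an equilibrium in which each agent buys $X_i$ with probability at least $1-\pi$. For $\rho\in[0,1)$ and $\epsilon\ge0$, let $\gamma=\min\{1,\rho+\epsilon/\pi\}$, with $\gamma=1$ if $\pi=0$.*

*Then there is an environment in which each agent has one cheap signal of price $\rho$, independent of $Y$, and an $\epsilon$-equilibrium with two properties. Everything the principal sees has the same law as before. At least a $\gamma$ fraction of each agent's accepted labels are machine-made.*

*The new environment satisfies Assumption 4.2 with the same $\tau$ if $\mathcal E_0$ does.*

The case $\pi=0$ shows that some loss of work is necessary. If agents always work in the honest equilibrium, free signals can support an equilibrium that looks identical and is entirely machine-made.

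Now fix $\pi\in(0,1)$, $\tau\in(0,1/C]$, $\bar c$, $\rho$ and $\epsilon$, and consider all environments with these bounds that satisfy Assumption 4.2. Call a mechanism *complete* if each such environment has an exact equilibrium in which, for every $i$, agent $i$ buys $X_i$ and $\hat X_i=X_i$ with probability at least $1-\pi$. Its *contamination rate* is the supremum of $\Pr(\text{machine-made})/(1-\pi)$ over these environments, their $\epsilon$-equilibria, and agents.

**Theorem 4.6.** *The infimum of the contamination rate over complete mechanisms is $\min\{1,\rho+\epsilon/\pi\}$. It is approached by two-round mechanisms that use no LLM signal.*

Both theorems are proved in Appendix B.3. The exact constant uses a simpler variant of our mechanism that certifies effort but not faithfulness, and gives only a weak incentive for the label itself. For $\rho<\pi$, the bound of Theorem 4.1 for the menu mechanism tends to $(\rho+\epsilon/\pi)/(1-\rho/\pi)$ as $f\uparrow\pi-\rho$.

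## 5 Conclusion

Under a full-rank condition and exact optimization, the unavoidable share of machine-made labels equals the price of the machine relative to the human. This share does not depend on how well the machine imitates people, and access to an LLM does not lower it in the worst case. Two questions remain. One is whether the exact constant can also be reached for unfaithful labels. The other is how far the stakes can be reduced.

## A Limitations

First, the certificate rests on incentives, so it cannot be applied to an existing dataset. An agent who ignores the fee, or fears punishment for a short menu, can get machine-made labels accepted. Such motives count toward $\epsilon$, and Theorem 4.5 shows that their effect is unavoidable.

Second, the truthful equilibrium needs risk-neutral agents who can form correct conditional forecasts and bear large stakes. For $\rho>0$, our exact equilibrium takes $\kappa=0$, which leaves agents indifferent about the answer $a_i$. We report no experiments.

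Third, a faithful label may be renamed according to the cheap signals, and an agent may use those signals to choose when to submit a full menu. Theorem 4.1 excludes neither behavior. We also assume that cheap signals are available in round 1 at the same price as later, and we do not model learning across questions.

## B Proofs

We describe each strategy by its play when the question survives. Purchases after a withdrawal are pure losses and are ignored. Let $F$ be the event that the menu is full, and let $S_t$ be the spending in round $t$. Agent $i$ minimizes

$$\mathbb E\Big[w\|q_i-e_T\|^2+w\|p_i-e_T\|^2+\kappa\mathbf 1[\hat X_i\notin\{a_i,\bot\}]+f\mathbf 1_F+S_1+(1-\pi)S_2\Big].\tag{1}$$

Her purchases and messages are functions of $Z_i$, $X_i$ and her coins. In particular $\Pr^*(\text{accepted})=\Pr(F)$.

### B.1 Certification

*Proof of Theorem 4.1.* Fix a strategy $\theta$. We give two deviations. Both follow $\theta$ unless it is about to submit a full menu. Both send the same $q_i,p_i,a_i$ as $\theta$ on every play, so neither changes the forecast charges. Each either keeps the menu or shortens it, so neither increases the fine.

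*First deviation.* Before submitting the menu, run round 2 of $\theta$ until it either asks to buy $X_i$ or finishes. If it finishes, submit only the entry that it picked. Otherwise submit the original menu and resume $\theta$ in round 2.

This saves $f$ whenever $\theta$ would give a machine-made label. On $F$ it moves spending of at most $\rho$ from $S_2$ to $S_1$, which adds at most $\pi\rho$ to (1). The gain is therefore at least

$$f\Pr{}^*(\text{machine-made})-\pi\rho\Pr(F).$$

*Second deviation.* Before submitting the menu, buy all remaining cheap signals. If $X_i$ is already known, compute the pick of $\theta$ and keep only that entry. Otherwise compute its pick for each $x\in\Sigma$ and delete the entries that are never picked. Follow $\theta$ in round 2.

Suppose the menu is still full. Then $X_i$ was not bought in round 1, so the menu does not depend on $X_i$. Also the $C$ values of $X_i$ lead to $C$ different entries. Hence the label of $\theta$ is faithful. The deviation thus saves $f$ on every unfaithful label, and its gain is at least

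$$f\Pr{}^*(\text{unfaithful})-\rho\Pr(F).$$

Neither lower bound depends on the other agents' strategies. If $\theta$ is $\epsilon$-undominated, both are at most $\epsilon$. ∎

### B.2 Truthful Labels

For a joint law of $(X_i,T)$, write $m_x=\Pr(X_i=x)$ and $p_x=\Pr(T=\cdot\mid X_i=x)$. For $d>0$, call the law *$d$-decodable* if:

- $m_x\ge d$ for every $x$; and
- for all forecasts $u_1,\dots,u_C$ with $\|u_x-p_x\|\le d$, the identity is the unique permutation $\sigma$ maximizing $\prod_x u_x(\sigma(x))$.

Decodability implies $\|p_x-p_y\|>2d$ for $x\ne y$. Otherwise we could take both $u_x$ and $u_y$ to be the midpoint, and their transposition would tie with the identity.

**Lemma B.1.** *If the joint law is a symmetric matrix $K\succeq\tau I$, it is $(\tau^2/3)$-decodable. Moreover, with $\bar p=\sum_x m_xp_x$,*

$$\sum_x m_x\|p_x-\bar p\|^2\ge\tau^3.\tag{2}$$

*Proof.* We have $\tau\le K_{xx}\le m_x\le1$ and $p_x=Ke_x/m_x$. For $x\neq y$,

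$$\|p_x-p_y\|\ge\tau\,\|e_x/m_x-e_y/m_y\|\ge\sqrt2\,\tau .$$

The left side of (2) equals $\frac12\sum_{x,y}m_xm_y\|p_x-p_y\|^2$. This is at least $\tau^2\sum_xm_x(1-m_x)\ge\tau^3$.

Since $K-\tau I\succeq0$ and the diagonal entries of $K$ are at most $1$, for $x\ne y$ we have

$$K_{xy}\le\sqrt{(K_{xx}-\tau)(K_{yy}-\tau)}\le(1-\tau)\sqrt{K_{xx}K_{yy}}.$$

Suppose $\|u_x-p_x\|\le\tau^2/3$ for all $x$. Because $\tau^2/3\le(\tau/3)\sqrt{K_{xx}K_{yy}}/m_x$ for all $x,y$,

$$u_x(y)\le\Big(1-\frac{2\tau}3\Big)\frac{\sqrt{K_{xx}K_{yy}}}{m_x}\quad(y\ne x),\qquad u_x(x)\ge\Big(1-\frac\tau3\Big)\frac{K_{xx}}{m_x}>0.$$

Let $\sigma$ move exactly the nonempty set $S$. It permutes $S$, so

$$\prod_{x\in S}u_x(\sigma(x))\le\Big(1-\frac{2\tau}3\Big)^{|S|}\prod_{x\in S}\frac{K_{xx}}{m_x}<\prod_{x\in S}u_x(x).$$

The factors outside $S$ are positive and are the same for $\sigma$ and the identity. Finally $m_x\ge\tau\ge\tau^2/3$. ∎

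**Lemma B.2.** *Suppose the law of $(X_i,T)$ given $Z_i=z$ is $d$-decodable for every possible $z$. Let $f+\rho<\pi$, $\delta\in(0,1)$ and $w\ge\bar c/(\delta d^3)$.*

*(i) Every best response has $\Pr^*(\hat X_i=X_i)\ge1-\delta$. A pure best response exists if $\kappa=0$.*

*(ii) If $\rho=0$, truth-telling is a best response. Every best response almost surely has the truthful menu up to order, the truthful forecasts, and $\hat X_i=X_i$. If $\kappa>0$, it also has $a_i=X_i$.*

*Proof.* Call a value of $Z_i$ together with the agent's coins a *cell*. Put $p^*=p^{Z_i}_{X_i}=\mathbb E[e_T\mid Z_i,X_i]$. Every forecast $u$ of the agent satisfies

$$\mathbb E\|u-e_T\|^2=\mathbb E\|u-p^*\|^2+\mathbb E\|p^*-e_T\|^2.$$

We may therefore replace $e_T$ by $p^*$ in (1), which changes it only by a constant. Let $R$ be the resulting expected loss conditional on the cell. All its terms are nonnegative. Under truth-telling the entries are labeled correctly and there is no fine, so on every cell

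$$R\le\rho+f+(1-\pi)c_i<c_i.\tag{3}$$

*(i)* Whether and when the agent buys $X_i$ is determined by the cell. If she buys it in round 1, then $R\ge c_i$. At the moment before that purchase she could switch to truth-telling and obtain (3). So a best response almost surely does not buy $X_i$ in round 1, and its menu is determined by the cell.

Let $u_x$ be her pick on a given cell when $X_i=x$. Call the cell *bad* if $\|u_x-p^z_x\|>d$ for some $x$. A bad cell has $R\ge wd^3$, since that $x$ has conditional probability at least $d$. By (3), a best response has $\mathbb ER<\bar c$. Hence bad cells have probability at most $\delta$.

On any other cell the $u_x$ are distinct, since the $p^z_x$ are more than $2d$ apart. So they make up a full menu, and decodability gives $u_x$ the label $x$. Thus $\hat X_i=X_i$.

For existence, there are finitely many deterministic rules for purchases, menu lengths, picked positions and answers. For each of them, when $\kappa=0$, (1) is continuous in finitely many forecasts from a compact set. The minimum is attained, and randomizing cannot improve on it.

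*(ii)* Truth-telling now has $R=R^*:=f+(1-\pi)c_i<c_i$ on every cell. Take any strategy and any cell.

- If $X_i$ is bought in round 1, then $R\ge c_i>R^*$.
- Otherwise, suppose the menu is short or $X_i$ is never bought. Then two values $x\ne y$ lead to the same pick $u$, and
$$R\ge wd\big(\|u-p^z_x\|^2+\|u-p^z_y\|^2\big)\ge2wd^3>\bar c>R^*.$$
- In the remaining case the agent pays the fee and buys $X_i$ in round 2. Then $R\ge R^*$, with equality exactly when $q_i=p_i=p^*$ and no fine is paid.

So truth-telling is optimal. Every best response is almost surely in the equality case, which gives the stated properties. ∎

*Proof of Theorem 4.3.* Suppose the peer's answer is $T=X_{i+1}$. By Lemma B.1, Lemma B.2 applies with $d=\tau^2/3$. Part (b) follows from Lemma B.2(ii).

For (a), first set $\kappa=0$ and take a pure best response to this target. We claim that it always buys $X_i$. Otherwise some history $H$ of positive probability ends without that purchase. The event $H$ is determined by $Z_i$. So the law of $(X_i,T)$ given $H$ is an average of the matrices $K^z$, and it is symmetric and $\succeq\tau I$. Let the agent buy $X_i$ at $H$ and change only $p_i$, to $\Pr(T=\cdot\mid H,X_i)$. By (2) this lowers her forecast charge by at least $w\tau^3>\bar c$, which exceeds the cost. This contradicts optimality.

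Her own answer does not enter her loss when $\kappa=0$, so we may set $a_i=X_i$. Do this for every agent. Every target is then indeed $X_{i+1}$, so the profile is an equilibrium. Lemma B.2(i) gives the error bound.

For $\kappa>0$, the same profile pays an expected fine of at most $\kappa\delta$ per agent, and no deviation has become cheaper. It is therefore a $\kappa\delta$-equilibrium. ∎

*Proof of Theorem 4.4.* Since $P$ has positive entries, conditioning on $Z_i=z$ does not change its support.

In the first case, the conditional covariance of $\mathbf 1[X_i=1]$ and $\mathbf 1[Z=1]$ equals

$$\operatorname{Cov}\big(\Pr(X_i=1\mid P),\,P_1\ \big|\ Z_i=z\big).$$

It is positive, because the first argument is a strictly increasing function of the nonconstant second. Hence both values of $X_i$ have positive probability and $p^z_1(1)p^z_2(2)>p^z_1(2)p^z_2(1)$. By continuity the law is $d$-decodable for some $d>0$.

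In the second case, the law of $(X_i,Z)$ given $Z_i=z$ is $\mathbb E[PP^\top\mid Z_i=z]$. This matrix is positive definite, so Lemma B.1 applies.

There are finitely many $z$, so one $d>0$ works for all of them. Now apply Lemma B.2. ∎

### B.3 Optimality

*Proof of Theorem 4.5.* Let $\theta$ be the given equilibrium and $U_i$ the utility of agent $i$ in it.

**The environment.** Take independent copies $(Y,X,Z)$ and $(Y',X',Z')$ of the state, the vector of human signals and the principal's signal in $\mathcal E_0$. Let $B$ be an independent coin with $\Pr(B=1)=\gamma$. The true state is $Y$, and the human signals are $X$, each of cost $1$. The cheap signal of agent $i$ is $X_i'$ if $B=1$, and a blank symbol otherwise.

Put $(\tilde X,\tilde Z)=(X',Z')$ if $B=1$, and $(\tilde X,\tilde Z)=(X,Z)$ otherwise. The principal observes $\tilde Z$. Then $(\tilde X,\tilde Z)$ has the same law as $(X,Z)$ and is independent of $B$. Given $Y$, the human signals are independent of all other signals, as the model requires. The agents' cheap signals are independent of $(Y,X)$, so the matrix in Assumption 4.2 is unchanged.

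**The profile.** Each agent follows $\theta_i$ with $\tilde X_i$ in place of $X_i$. When $\theta_i$ would buy the signal, she buys the cheap signal, and buys $X_i$ only if it is blank. The principal's view has the same law as in $\mathcal E_0$ and is independent of $B$. When $B=1$ nobody works. So at least a $\gamma$ fraction of accepted labels are machine-made.

**Incentives at price $\gamma$.** Suppose first that the cheap signal costs $\gamma$. Learning $\tilde X_i$ then costs $\gamma+(1-\gamma)=1$ in expectation, so the profile gives utility $U_i$.

Any deviation $\theta_i'$ can be simulated in $\mathcal E_0$. The simulator privately draws $B$ and an independent dummy $D$ with the law of $X_i$. It treats its own purchasable signal as $\tilde X_i$. It presents to $\theta'_i$ the pair (cheap signal, human signal) as $(\tilde X_i,D)$ if $B=1$, and as $(\text{blank},\tilde X_i)$ if $B=0$. This reproduces the joint law of all messages, and hence the expected payment. The simulator buys its signal as follows.

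- If the first purchase of $\theta_i'$ is the human signal, it buys at once. This costs $1$, as it does for $\theta_i'$.
- If the first purchase is the cheap signal and $B=1$, it buys at once. The history before the first purchase is independent of $B$, so the expected cost is $\gamma$, the price paid by $\theta_i'$.
- If the first purchase is the cheap signal and $B=0$, it buys only when $\theta_i'$ buys the human signal, at the same cost.

The simulator spends no more than $\theta_i'$ in expectation. Since $\theta$ is an equilibrium, $\theta_i'$ earns at most $U_i$.

**Incentives at price $\rho$.** Now lower the price from $\gamma$ to $\rho$. Any deviation earns at most $U_i+(\gamma-\rho)$. Our profile buys the cheap signal with probability at least $1-\pi$, so it earns at least $U_i+(1-\pi)(\gamma-\rho)$. The difference is at most $\pi(\gamma-\rho)\le\epsilon$. ∎

*Proof of Theorem 4.6.* For the lower bound, let $\mathcal E_0$ have $Y$ uniform on $\Sigma$, $X_i=Y$, $c_i=1$ and no cheap signals. Its matrix is $I/C\succeq\tau I$. A complete mechanism has an equilibrium there in which each agent works and has her label accepted with probability at least $1-\pi$. Theorem 4.5 then gives an environment in the class and an $\epsilon$-equilibrium with $\Pr(\text{machine-made})\ge\gamma(1-\pi)$.

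For the upper bound, modify the deferral mechanism as follows. An agent either submits a one-entry menu for free, or pays $f$ for the right to pick any forecast in round 2. If she pays, her accepted label is $a_i$. Take $\kappa=0$, $f<\pi$ and $w>\bar c/\tau^3$. The first deviation in Appendix B.1 applies unchanged, so the contamination rate is at most $\min\{1,(\pi\rho+\epsilon)/f\}$.

It remains to check completeness. Take a pure best response to the target $X_{i+1}$, which exists as in Lemma B.2.

- It always buys $X_i$, by the argument in the proof of Theorem 4.3(a).
- It never buys $X_i$ in round 1. Paying the fee and postponing all remaining purchases would gain at least $\pi c_i-f>0$.
- It always pays the fee. Suppose it submits a one-entry menu at a history $H$. That history is determined by $Z_i$, and $X_i$ will be bought in round 2 anyway. By (2), paying the fee and picking $\Pr(T=\cdot\mid H,X_i)$ would gain at least $w\tau^3-f>0$.

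Setting $a_i=X_i$ for all agents therefore gives an exact equilibrium. In it, every agent works and has $\hat X_i=X_i$ whenever the question survives. So the mechanism is complete, and letting $f\uparrow\pi$ proves the theorem. ∎
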